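\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\eVC}{eVCdim}

\begin{document}

\title[The fundamental theorem for computable learners]{On the fundamental theorem of computable learning: \\ arbitrary output classes and incomputable sample bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Ste22} proved that a class has a computable proper PAC learner with computable sample complexity exactly if it has finite VC dimension and a computable empirical risk minimizer (ERM). We go beyond both restrictions in this theorem. First, we drop properness. For \emph{every} prescribed class of outputs, of finite VC dimension or not, we characterize learnability with computable sample complexity, and we determine the optimal sample complexity. The known proper and improper characterizations are the two extreme cases. Second, for proper learners, we drop the computable sample bound. We characterize learnability by exact ERM with finitely many exceptions per sample length, give a combinatorial condition under which the exceptions can be removed, and determine how fast the sample complexity can be forced to grow otherwise. Finally, we show that proper computable learnability is $\Sigma_4$-complete and improper computable learnability is $\Sigma_3$-complete, which settles two cases that Sterkenburg left open.
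\end{abstract}

\maketitle

\section{Introduction}

If a learner must be an algorithm, does learning still come down to fitting the data? In the classical theory it does: a class is probably approximately correct (PAC) learnable exactly if its VC dimension is finite, and then empirical risk minimization (ERM) learns it \citep{BEHW89}. \citet{AABLU20} introduced computable PAC (CPAC) learning and found that finite VC dimension no longer suffices. \citet[Theorem 2]{Ste22} restored the link with ERM for \emph{strong} CPAC (SCPAC) learning, where the sample complexity has a computable bound: a class is properly SCPAC learnable if and only if it has finite VC dimension and a computable ERM.

This theorem concerns learners that are proper and that come with a computable sample bound. The best results beyond it are due to \citet{DKRS23}. For learners with unrestricted outputs, they showed that learnability amounts to finite \emph{effective} VC dimension. For proper learners without a computable bound, they showed that it amounts to finite VC dimension and a computable \emph{asymptotic} ERM, and they gave a class that is properly CPAC but not properly SCPAC learnable.

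In the first part of this paper (Section \ref{sec:out}), we let the learner compete with a class $\cH$ while its outputs must lie in an arbitrary class $\cG$. Theorem \ref{thm:main} says that $\cH$ is SCPAC learnable in this way if and only if $\cH$ has finite effective VC dimension $k$ and some algorithm finds, for each sample, a member of $\cG$ that does as well on the sample as the best member of $\cH$. For $k\geq 1$ the optimal sample complexity of computable learners is then
\[
\Theta\left(\frac{k+\ln(1/\delta)}{\epsilon^2}\right),
\]
whatever $\cG$ is. The choice $\cG=\cH$ gives Sterkenburg's theorem, and unrestricted $\cG$ gives the improper characterization of Delle Rose et al. The general case cannot be had by properly learning a class between $\cH$ and $\cG$, because it can happen that every successful learner has a range of infinite VC dimension (Proposition \ref{prop:range}).

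In the second part (Section \ref{sec:weak}), we keep properness and give up the computable bound. We show that exact ERM still characterizes learnability, once finitely many failures are allowed at each sample length (Theorem \ref{thm:thin}). For \emph{local} classes, those determined by forbidden patterns of bounded size, Sterkenburg's equivalence then holds with no assumption on the sample complexity (Theorem \ref{thm:local}). In general, the best sample complexity can exceed any given function computable from the halting problem, already in VC dimension 1, and this is as bad as it gets (Theorem \ref{thm:growth}).

In the third part (Section \ref{sec:compl}), we take up the arithmetical complexity of learnability. \citet[Section 4.2]{Ste22} proved proper SCPAC learnability $\Sigma_3$-complete and left the proper and the improper CPAC case open. We show that the first is $\Sigma_4$-complete and the second $\Sigma_3$-complete. We discuss what this means for possible characterizations in Section \ref{sec:concl}.

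\subsection*{Related work}
The closest works are \citet{Ste22} and \citet{DKRS23}; we refer to the numbering of their arXiv versions. From the first we use the resampling argument of Lemma \ref{lem:resample}, and the idea of extracting unrealizable labelings from a learner, which rests on the computable No-Free-Lunch Theorem of \citet{AABLU20}. From the second we use the class of finitely supported hypotheses that avoid a witness, and we adapt their two block constructions. \citet{KK25} relate CPAC learning to enumerable classes that realize the same samples. They show that the effective VC dimension can take any value above the VC dimension, and that the two agree if there is a computable ERM. Learning one class by another, and its connection with finding consistent hypotheses, goes back to \citet{PV88} in the polynomial-time setting. Our condition of locality weakens the Helly-type condition of \citet{BHMZ20}, whose hollow stars also underlie our counterexamples. \citet{AH24} obtain computable ERMs from a different assumption, degree invariance on a cone. Index sets for PAC learnability without computability of the learner were studied by \citet{Sch99} and \citet{Cal15}.

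\section{Preliminaries}\label{sec:prel}

\subsection{PAC learning}
A hypothesis is a function $h:\N\to\{0,1\}$, which we also identify with the set $h^{-1}(1)$. Classes of hypotheses are nonempty; their members need not be computable. The set $\cS$ of samples consists of the nonempty finite sequences over $\N\times\{0,1\}$. We write $|S|$ for the length of $S$, $\max S$ for the largest instance in it, and $\|S\|:=|S|+\max S$. Only finitely many samples satisfy a given bound on $\|S\|$.

The fraction of entries of $S$ that $h$ mislabels is $L_S(h)$, and the probability that $h$ mislabels a draw from a distribution $\cD$ is $L_\cD(h)$. We say that $h$ \emph{fits} $S$ if $L_S(h)=0$. The set of samples fitted by some member of $\cH$ is $B_\cH$. We say that $g$ \emph{matches $\cH$ on $S$} if $L_S(g)\leq\min_{h\in\cH}L_S(h)$. A learner is a map from samples to hypotheses. It is an \emph{ERM for $\cH$} if it takes values in $\cH$ and its output always matches $\cH$ on its input.

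\begin{definition}
The \emph{sample complexity} $m_A(\epsilon,\delta)$ of a learner $A$ for $\cH$ is the least $m_0\geq1$ such that
\[
\mathrm{Prob}_{S\sim\cD^m}\Big[L_\cD(A(S))\leq\inf_{h\in\cH}L_\cD(h)+\epsilon\Big]\geq1-\delta
\]
for all $m\geq m_0$ and all distributions $\cD$ on $\N\times\{0,1\}$. It is $\infty$ if there is no such $m_0$. If it is finite for all $\epsilon,\delta\in(0,1)$, then $A$ \emph{PAC learns} $\cH$.
\end{definition}

The VC dimension $\VC(\cH)$ is the supremum of the sizes of finite sets on which $\cH$ realizes every labeling. It is finite for every PAC learnable class. We need the following standard bounds (\citealp[Chapters 4 and 5]{AB99}; \citealp[Theorem 6.8 and Chapter 28]{SB14}).

\begin{fact}\label{fact:vc}
There are absolute constants $C>0$ and $c\in(0,1)$ with the following properties.
\begin{enumerate}[(a)]
\item Let $d\geq1$, $\VC(\cH)\leq d$, and $m\geq M(d,\epsilon,\delta):=C(d+\ln(1/\delta))/\epsilon^2$. For every $\cD$, with probability at least $1-\delta$ over $S\sim\cD^m$, all $h\in\cH$ satisfy $|L_S(h)-L_\cD(h)|\leq\epsilon$.
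\item Let $|X|=n\geq1$, $\epsilon,\delta\in(0,c)$, and $1\leq m<c(n+\ln(1/\delta))/\epsilon^2$. For every map $A:(X\times\{0,1\})^m\to\{0,1\}^X$ there is a distribution $\cD$ on $X\times\{0,1\}$ with
\begin{align}\label{eq:fail}
\mathrm{Prob}_{S\sim\cD^m}\Big[L_\cD(A(S))>\min_{p\in\{0,1\}^X}L_\cD(p)+\epsilon\Big]>\delta.
\end{align}
\end{enumerate}
\end{fact}

\subsection{Computable PAC learning}
For computability theory we follow \citet{Soa16}. Thus $\phi_e$ is the $e$-th partial computable function, $V_s$ is the finite part of a computably enumerable (c.e.) set $V$ listed by stage $s$, and $\emptyset'$ is the halting problem. A learner $A$ is \emph{computable} if some algorithm halts on every sample $S$ with a program for $A(S)$.

\begin{definition}
The class $\cH$ is \emph{CPAC learnable by $\cG$} if some computable $A:\cS\to\cG$ PAC learns $\cH$. It is \emph{SCPAC learnable by $\cG$} if, for some such $A$, the function $(a,b)\mapsto m_A(1/a,1/b)$ on integers $a,b\geq2$ has a computable upper bound. We say \emph{properly} when $\cG=\cH$, and \emph{improperly} when $\cG$ is the class of all hypotheses.
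\end{definition}

\begin{definition}[\citealp{DKRS23}]
A \emph{$k$-witness} for $\cH$ assigns to each set $X\subset\N$ of size $k+1$ a labeling $w(X)\in\{0,1\}^X$ that no member of $\cH$ extends. The \emph{effective VC dimension} $\eVC(\cH)$ is the least $k$ for which there is a computable $k$-witness, and $\infty$ if there is none.
\end{definition}

Following \citet{AABLU20}, a class is \emph{recursively enumerably representable} (RER) if it can be listed as $\{h_i\}_{i\in\N}$ with $(i,x)\mapsto h_i(x)$ computable. In that case $B_\cH$ is c.e. We call a class of finite sets \emph{decidable} if membership can be decided from the list of elements of a set. Decidable classes are RER.

\section{Strong learnability with arbitrary outputs}\label{sec:out}

\subsection{The characterization}
The following theorem makes no assumption on the size or the effectiveness of either class.

\begin{theorem}\label{thm:main}
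Let $\cH$ and $\cG$ be classes, and let $k=\eVC(\cH)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\cH$ is SCPAC learnable by $\cG$.
\item $k<\infty$, and there is a computable $F:\cS\to\cG$ such that $F(S)$ matches $\cH$ on $S$ for all $S$.
\item $k<\infty$, and there is a computable $F:\cS\to\cG$ such that $F(S)$ fits $S$ for all $S\in B_\cH$.
\item $k<\infty$, and there is a computable $A:\cS\to\cG$ with
\[
m_A(\epsilon,\delta)\leq C'\,\frac{k+1+\ln(1/\delta)}{\epsilon^2}\qquad\text{for all }\epsilon,\delta\in(0,1).
\]
\end{enumerate}
Here $C'$ is an absolute constant. Moreover, if $1\leq k<\infty$, then every computable learner $A$, whatever its outputs, has $m_A(\epsilon,\delta)\geq c(k+\ln(1/\delta))/\epsilon^2$ for all $\epsilon,\delta\in(0,c)$.
\end{theorem}

We prepare the proof with two lemmas. The first isolates the argument of \citet[Theorem 2]{Ste22}.

\begin{lemma}\label{lem:resample}
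Let $A:\cS\to\cG$ be computable. From $S$ and $m\geq1$ one can compute a hypothesis $A^*(S,m)\in\cG$ that matches $\cH$ on $S$ whenever $m\geq m_A(1/(|S|+1),1/2)$.
\end{lemma}
\begin{proof}
Run $A$ on all length-$m$ sequences of entries of $S$, and let $A^*(S,m)$ be the first output with least $L_S$. For the empirical distribution $\cD$ of $S$ we have $L_\cD=L_S$. So if $m$ is as stated, some output has $L_S$ at most $\min_{h\in\cH}L_S(h)+1/(|S|+1)$. As the values of $L_S$ are multiples of $1/|S|$, this output matches $\cH$ on $S$.
\end{proof}

The second is a quantitative form of \citet[Lemma 1]{Ste22}.

\begin{lemma}\label{lem:lower}
Let $A$ be a computable learner, $n\geq1$, and $\epsilon,\delta\in(0,c)$ rational. If $m_A(\epsilon,\delta)<c(n+\ln(1/\delta))/\epsilon^2$, then $\eVC(\cH)<n$.
\end{lemma}
\begin{proof}
Fix $m=m_A(\epsilon,\delta)$. Given $X$ of size $n$, compute the restrictions to $X$ of the outputs of $A$ on $(X\times\{0,1\})^m$. By Fact \ref{fact:vc}(b), some $\cD$ satisfies \eqref{eq:fail}. Both inequalities in \eqref{eq:fail} are strict and there are finitely many samples, so all distributions on $X\times\{0,1\}$ close to $\cD$ satisfy it too. For rational $\cD$ the condition is decidable. Hence we can find a rational $\cD$ with \eqref{eq:fail} by search. Let $w(X)$ be a labeling of $X$ that minimizes $L_\cD$. If a member of $\cH$ extended $w(X)$, the minimum in \eqref{eq:fail} would equal $\inf_{h\in\cH}L_\cD(h)$, against the choice of $m$. So $w$ is a computable $(n-1)$-witness.
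\end{proof}

The remaining difficulty is that $F$ need not generalize, since $\cG$ may be so rich that $F$ merely memorizes its input. We therefore do not apply $F$ to the training sample. We apply it to labelings of the whole interval $[0,\max S]$, selected with the help of a witness. This leaves $F$ free only beyond $\max S$, where there is little probability mass. The last observation is also what makes the problem of estimating the maximum solvable over $\N$ \citep{BHMSY19}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (i), with learner $A$. Lemma \ref{lem:lower}, with fixed $\epsilon,\delta$ and large $n$, gives $k<\infty$. Lemma \ref{lem:resample}, with $m$ supplied by the computable bound, gives the $F$ of (ii). The implications from (ii) to (iii) and from (iv) to (i) are immediate.

Assume (iii), and let $w$ be a computable $k$-witness. Call $p:\{0,\dots,N\}\to\{0,1\}$ \emph{admissible} if $p|_X\neq w(X)$ for all $X\subseteq\{0,\dots,N\}$ of size $k+1$. Write $\bar p$ for the extension of $p$ by zeros, and let $\cP$ be the class of all $\bar p$ with $p$ admissible, for all $N$. As in \citet[Section 4]{DKRS23},
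\begin{align}\label{eq:good}
\VC(\cH\cup\cP)\leq k+1.
\end{align}
Indeed, take $x_0<\dots<x_{k+1}$, label $X=\{x_0,\dots,x_k\}$ by $w(X)$, and label $x_{k+1}$ by 1. No member of $\cH$ extends this labeling. Nor does any $\bar p\in\cP$, since $\bar p(x_{k+1})=1$ puts $X$ inside the domain of $p$.

On input $S$, our learner $A$ sets $N=\max S$. For each $p:\{0,\dots,N\}\to\{0,1\}$ it forms the sample $S_p=((0,p(0)),\dots,(N,p(N)))$. It \emph{accepts} $p$ if $p$ is admissible and $F(S_p)$ fits $S_p$. This test is decidable, and the restriction of every $h\in\cH$ passes it. The learner takes the first accepted $p$ with least $L_S(\bar p)$ and returns $F(S_p)\in\cG$. Thus $\bar p$ matches $\cH$ on $S$, and $A(S)$ agrees with $\bar p$ up to $N$.

Now fix $\cD$ and let
\[
m\geq\max\{M(k+1,\epsilon/4,\delta/2),\ (2/\epsilon)\ln(2/\delta)\}.
\]
Let $q\in\N$ be least with $\cD(x>q)\leq\epsilon/2$. Then $\cD(x\geq q)>\epsilon/2$, so the probability that $N<q$ is at most $(1-\epsilon/2)^m\leq\delta/2$. Together with \eqref{eq:good} and Fact \ref{fact:vc}(a), this shows that with probability at least $1-\delta$ we have both $\cD(x>N)\leq\epsilon/2$ and $|L_S-L_\cD|\leq\epsilon/4$ throughout $\cH\cup\cP$. In that event, for every $h\in\cH$,
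\[
L_\cD(A(S))\leq L_\cD(\bar p)+\tfrac{\epsilon}{2}\leq L_S(\bar p)+\tfrac{3\epsilon}{4}\leq L_S(h)+\tfrac{3\epsilon}{4}\leq L_\cD(h)+\epsilon.
\]
This proves (iv).

For rational $\epsilon,\delta$, the lower bound is Lemma \ref{lem:lower} with $n=k$. It extends to real values by approximation from above, because $m_A$ is nonincreasing in both arguments.
\end{proof}

\subsection{Relation to the proper and the improper case}
Suppose $\cG=\cH$. An $F$ as in (ii) is then a computable ERM. It decides $B_\cH$, so unrealizable labelings can be found by search and $\eVC(\cH)=\VC(\cH)$, as \citet{KK25} observed. The equivalence of (i) and (ii) thus becomes Sterkenburg's theorem.

Suppose instead that $\cG$ contains all finite sets. Returning the set of positively labeled instances gives an $F$ as in (iii). With Lemma \ref{lem:lower}, we find that CPAC and SCPAC learnability by $\cG$ are both equivalent to $\eVC(\cH)<\infty$. This is the characterization of \citet[Theorem 3]{DKRS23}.

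In both cases, learning can be done inside a subclass of $\cG$ of finite VC dimension. For general $\cG$ this is false, even though the sample complexity is unaffected.

\begin{proposition}\label{prop:range}
There are RER classes $\cH\subseteq\cG$ such that $\cH$ is SCPAC learnable by $\cG$, but not even CPAC learnable by any subclass of $\cG$ of finite VC dimension.
\end{proposition}
\begin{proof}
Let $\cH=\{\emptyset\}\cup\{\{2b\}:b\in\emptyset'\}$. Let $\cG$ consist of $\cH$ and, for all $b,N\in\N$, the hypothesis
\[
g_{b,N}=\{2b\}\cup\{2t+1: t\geq N\text{ and the $b$-th binary digit of $t$ is }1\}.
\]
The all-ones labeling is a 1-witness for $\cH$. Let $F(S)=g_{b,\max S}$ if $S$ has a positively labeled even instance and $2b$ is the first one, and $F(S)=\emptyset$ otherwise. Then (iii) of Theorem \ref{thm:main} holds.

Let $A:\cS\to\cG$ be any computable PAC learner for $\cH$. We show that its range has infinite VC dimension. Let $S_b$ consist of $m_A(1/2,1/2)$ copies of $(2b,1)$. The set $Q=\{b:2b\in A(S_b)\}$ is computable, and it contains $\emptyset'$, as one sees from the point mass on $(2b,1)$. So $Q\setminus\emptyset'$ is infinite. For $b$ in this set, $A(S_b)=g_{b,N_b}$ for some $N_b$. Given $d$, pick distinct $b_I\in Q\setminus\emptyset'$ for the subsets $I\subseteq\{1,\dots,d\}$. Choose $t_1,\dots,t_d$ above all $N_{b_I}$ such that digit $b_I$ of $t_i$ is 1 exactly if $i\in I$. The hypotheses $A(S_{b_I})$ then realize all $2^d$ labelings of $2t_1+1,\dots,2t_d+1$.
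\end{proof}

\section{Proper learnability without a computable sample bound}\label{sec:weak}

\subsection{A characterization by exact ERM}
The asymptotic ERMs of \citet[Proposition 2]{DKRS23} may be suboptimal on every sample, by an amount that tends to zero with the sample length. We show that approximation can be replaced by exactness outside a small set. This turns proper CPAC learnability into a property of the c.e.\ set $B_\cH$, which is the form in which we use it below.

\begin{definition}
A set of samples is \emph{thin} if it contains only finitely many samples of each length.
\end{definition}

\begin{theorem}\label{thm:thin}
For every class $\cH$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\cH$ is properly CPAC learnable.
\item $\VC(\cH)<\infty$, and there is a computable $F:\cS\to\cH$ such that $F(S)$ matches $\cH$ on $S$ for all $S$ outside a thin set.
\item $\VC(\cH)<\infty$, some RER class $\cH_0\subseteq\cH$ has $B_{\cH_0}=B_\cH$, and there is a computable $R\subseteq B_\cH$ such that $B_\cH\setminus R$ is thin.
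\end{enumerate}
If these hold, then for some computable proper learner $A$ the function $m_A(1/a,1/b)$ has a $\emptyset'$-computable upper bound.
\end{theorem}
\begin{proof}
Assume (i), with learner $A$, and put $F(S)=A^*(S,\|S\|)$. By Lemma \ref{lem:resample}, a sample of length $n$ on which $F(S)$ fails to match $\cH$ has $\|S\|<m_A(1/(n+1),1/2)$. There are finitely many such samples, so (ii) holds.

Assume (ii). Let $R=\{S:F(S)\text{ fits }S\}$. This is a computable subset of $B_\cH$, and $B_\cH\setminus R$ is thin. Let $\cH_0$ be the range of $F$, which is RER. If $h\in\cH$ fits $S$, then appending $(x,h(x))$ to $S$, for $x\in\N$, gives infinitely many members of $B_\cH$ of the same length. One of them lies in $R$, and the output of $F$ on it fits $S$. Hence $B_{\cH_0}=B_\cH$.

Assume (iii), and list $\cH_0$ computably as $h_0,h_1,\dots$. For $T\in R$ let $h_T$ be the first hypothesis in the list that fits $T$. By thinness, for every $n$ there is a least number $t(n)$ such that each $T\in B_\cH\setminus R$ of length $n$ is fitted by one of $h_0,\dots,h_{t(n)}$.

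On input $S=((x_1,y_1),\dots,(x_m,y_m))$, our learner $A$ collects as candidates $h_0,\dots,h_m$, and all $h_T$ with $T\in R$ of the form $((x_1,z_1),\dots,(x_n,z_n))$, where $n\leq m$ and the labels $z_i$ are arbitrary. It returns the first candidate with least $L_S$. This learner is computable and proper.

Let $d=\VC(\cH)+1$. We claim that for every integer $n\geq M(d,\epsilon/4,\delta/2)$,
\begin{align}\label{eq:bound}
m_A(\epsilon,\delta)\leq\max\{n,t(n)\}.
\end{align}
Let $m\geq\max\{n,t(n)\}$, let $S\sim\cD^m$, and let $S'$ consist of the first $n$ entries of $S$. With probability at least $1-\delta$, both $L_S$ and $L_{S'}$ are within $\epsilon/4$ of $L_\cD$ throughout $\cH$. Every labeling of $x_1,\dots,x_n$ that $\cH$ realizes is realized by a candidate: by $h_T$ if the corresponding sample $T$ is in $R$, and by one of $h_0,\dots,h_{t(n)}$ if not. So some candidate $g$ minimizes $L_{S'}$ over $\cH$. In the above event,
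\[
L_\cD(A(S))\leq L_\cD(g)+\epsilon/2\leq\inf_{h\in\cH}L_\cD(h)+\epsilon.
\]
This proves \eqref{eq:bound}, and so (i).

Finally, $B_\cH$ is c.e., so the condition that defines $t(n)$ is $\Pi_1$ and $t$ is $\emptyset'$-computable. The last assertion now follows from \eqref{eq:bound}.
\end{proof}

\subsection{When the sample bound comes for free}
By Theorem \ref{thm:thin}, proper CPAC learnability makes realizability decidable at each fixed sample length. For many classes, one length determines all others.

\begin{definition}
A hypothesis $f$ is \emph{$r$-consistent} with $\cH$ if every sample of length at most $r$ that $f$ fits is in $B_\cH$. The class $\cH$ is \emph{$r$-local} if every $r$-consistent hypothesis is $n$-consistent for all $n$. It is \emph{local} if it is $r$-local for some $r$.
\end{definition}

Locality is purely combinatorial. In particular, it does not depend on how the domain is coded.

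\begin{example}
A class is $r$-local if every unrealizable sample has an unrealizable subsample of length at most $r$. This is the finite-sample form of the dual Helly condition of \citet{BHMZ20}. By Kirchberger's theorem, it holds with $r=d+2$ for the halfspaces on any countably infinite subset of $\mathbb{R}^d$. Further, a class that is maximal under inclusion among the classes of VC dimension $d$ is $(d+1)$-local, since adding a $(d+1)$-consistent hypothesis does not raise the dimension.
\end{example}

\begin{theorem}\label{thm:local}
A local class is properly CPAC learnable if and only if it has finite VC dimension and a computable ERM. So for local classes, proper CPAC and proper SCPAC learnability coincide.
\end{theorem}
\begin{proof}
In view of Section \ref{sec:out}, it suffices to construct a computable ERM for an $r$-local, properly CPAC learnable class $\cH$. Take $\cH_0$ and $R$ from Theorem \ref{thm:thin}(iii). Then $B_\cH$ is c.e. The set $U$ of samples of length at most $r$ outside $B_\cH$ is computable, because $B_\cH$ and $R$ differ on only finitely many samples of these lengths.

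We claim that $S\notin B_\cH$ if and only if there is an $N\geq\max S$ such that every labeling of $\{0,\dots,N\}$ that fits $S$ also fits a member of $U$ with instances in $\{0,\dots,N\}$. If some $h\in\cH$ fits $S$, its restrictions show that there is no such $N$. Conversely, if there is no such $N$, K\"onig's lemma gives a hypothesis that fits $S$ and no member of $U$. This hypothesis is $r$-consistent, so $S\in B_\cH$ by locality.

The claim shows that the complement of $B_\cH$ is c.e., so $B_\cH$ is computable. As in \citet[Lemma 2]{Ste22}, we can now find a realizable relabeling of a given sample that changes fewest labels, and search $\cH_0$ for a hypothesis that fits it. This is an ERM for $\cH$.
\end{proof}

If $\cH$ is $r$-local, then any $\cH'\supseteq\cH$ with the same realizable samples of length at most $r$ has $B_{\cH'}=B_\cH$ and is local too. Theorem \ref{thm:local} then applies to $\cH'$, relative to every oracle. This robust form of the theorem holds for local classes only.

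\begin{proposition}
Let $\cH$ be a class of finite VC dimension that is not local. For every $r$ there are an oracle $Z$ and a class $\cH'\supseteq\cH$ with the same realizable samples of length at most $r$, such that relative to $Z$ the class $\cH'$ is properly CPAC learnable and has no computable ERM.
\end{proposition}
\begin{proof}
We may assume $r>\VC(\cH)$. Starting from $r_0=r$, choose inductively a hypothesis $f_i$ that is $r_i$-consistent and fits a sample $T_i\notin B_\cH$, and then choose $r_{i+1}>\max\{r_i,|T_i|\}$. For $j<i$, the hypothesis $f_i$ does not fit $T_j$, and so differs from $f_j$. We can therefore take $T_i$ long enough that no earlier $f_j$ fits it. Then $f_j$ fits $T_i$ exactly if $i=j$.

Let $Z$ compute $B_\cH$, the sequences $(f_i)$ and $(T_i)$, and a listing of a countable subclass of $\cH$ that fits the same samples as $\cH$. With $Z'$ the jump of $Z$, put $\cH'=\cH\cup\{f_i:i\in Z'\}$. This adds no realizable sample of length at most $r$, so the VC dimension is unchanged. Since $T_i\in B_{\cH'}$ exactly if $i\in Z'$, no ERM for $\cH'$ is $Z$-computable.

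Let $R$ consist of $B_\cH$ and of the samples $S$ fitted by some $f_i$ with $i\in Z'_{\|S\|}$. This set is $Z$-computable. A sample $S\in B_{\cH'}\setminus R$ of length $n$ is fitted by an $f_i$ such that $r_i<n$ and $i$ enters $Z'$ after stage $\|S\|$. This bounds $\|S\|$ in terms of $n$, so $B_{\cH'}\setminus R$ is thin. The listed subclass of $\cH$ together with the added $f_i$ is RER relative to $Z$. Now apply Theorem \ref{thm:thin} relative to $Z$.
\end{proof}

\subsection{How large the sample complexity can be}
\citet[Theorem 4]{DKRS23} exhibit a properly CPAC learnable class for which no computable function bounds the sample complexity of a computable proper learner. Theorem \ref{thm:thin} says that a $\emptyset'$-computable bound can always be achieved. We now close this gap.

As in their example, we use blocks on which one labeling is almost realizable from the start, and may become realizable later. We take infinitely many blocks of each size. Partition $\N$ computably into infinite blocks, indexed by the pairs $(n,i)$ with $n\geq1$ and $i\geq0$. The pairs with first coordinate $n$ form \emph{column} $n$. In increasing order, name the elements of block $(n,i)$
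\[
\rho,\quad\lambda_1,\dots,\lambda_n,\quad\tau_0,\tau_1,\dots,
\]
so that $\tau_s\geq s$. Given a computable enumeration of a set $W$ of pairs, let $\cH_W$ consist of $\emptyset$ and, for every block $(n,i)$,
\begin{itemize}
\item the hypotheses $\{\rho,\lambda_j\}$ for $1\leq j\leq n$;
\item the \emph{late} hypothesis $\{\rho,\tau_s\}$, if $(n,i)$ enters $W$ at stage $s$.
\end{itemize}
This class is decidable, uniformly in the enumeration. Its VC dimension is 1: if a hypothesis contains two given points, then one of them is the $\rho$ of their block, and no hypothesis contains the other without it. The test sample
\[
T_{n,i}:=((\rho,1),(\lambda_1,0),\dots,(\lambda_n,0))
\]
is in $B_{\cH_W}$ exactly if $(n,i)\in W$.

\begin{lemma}\label{lem:blocks}
An oracle computes an ERM for $\cH_W$ if and only if it computes $W$. The class $\cH_W$ is properly CPAC learnable if and only if there is a computable $Q\subseteq W$ such that $W\setminus Q$ is finite in every column.
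\end{lemma}
\begin{proof}
An ERM decides $W$ through the test samples. Conversely, from $W$ we can list the finitely many hypotheses of the blocks that a sample meets, and minimize over these and $\emptyset$.

If $\cH_W$ is properly CPAC learnable, take $R$ from Theorem \ref{thm:thin}(iii) and put $Q=\{(n,i):T_{n,i}\in R\}$. The test samples of one column are distinct and have the same length, so $Q$ is as required.

Conversely, given $Q$, let $R$ be the set of samples $S$ that are fitted by $\emptyset$, by some $\{\rho,\lambda_j\}$, or by the late hypothesis of a block in $Q\cup W_{\|S\|}$. A positively labeled instance determines the only block that needs to be checked, and for a block in $Q$ we can wait for its late hypothesis. So $R$ is a computable subset of $B_{\cH_W}$.

Let $S\in B_{\cH_W}\setminus R$. Then $S$ is fitted by the late hypothesis $\{\rho,\tau_s\}$ of a block $(n,i)\in W\setminus Q$, with $s>\|S\|$. Hence $\tau_s$ does not occur in $S$. Since no $\{\rho,\lambda_j\}$ fits $S$, every $\lambda_j$ occurs in $S$, and so $n\leq|S|$. For a fixed length $|S|$, this leaves finitely many blocks of $W\setminus Q$, and their entry stages bound $\|S\|$. Thus $B_{\cH_W}\setminus R$ is thin, and Theorem \ref{thm:thin} applies.
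\end{proof}

\begin{theorem}\label{thm:growth}
Let $f:\N\to\N$ be $\emptyset'$-computable and let $E$ be an incomputable c.e.\ set. There is a decidable, properly CPAC learnable class of VC dimension 1 such that
\begin{enumerate}[(a)]
\item every computable proper learner $A$ has $m_A(1/a,1/2)>f(a)$ for all but finitely many $a$;
\item the oracles that compute an ERM for the class are exactly those that compute $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
We enumerate a set $W$ by the permitting method, and take $\cH_W$. By the Limit Lemma, $f(a)=\lim_s f_s(a)$ for a computable approximation $f_s$. To code $E$, put $(n,0)$ into $W$ when $n-1$ enters $E$.

For all $n,m\geq1$ and $e\leq n$ we have a requirement $(e,n,m)$, which is to defeat $\phi_e$ on samples of length $m$ in column $n$. It is \emph{active} from the first stage $s\geq\max\{n,m\}$ with $f_s(n+2)=m$ onwards. Divide the blocks $(n,i)$ with $i\geq1$ computably among the requirements of column $n$, so that each owns infinitely many blocks, numbered $u=0,1,\dots$.

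A block $(n,i)$ owned by $(e,n,m)$ is \emph{ready} at stage $s$ if the following has been observed within $s$ steps: on every length-$m$ sequence of entries of $T_{n,i}$, the function $\phi_e$ returns a program that mislabels some entry of $T_{n,i}$. At stage $s$, each active requirement that has not yet acted checks whether there is a $u\leq s$ such that its $u$-th block is ready and a number at most $u$ enters $E$ at stage $s$. If so, it \emph{acts} by putting the first such block into $W$.

The approximation $f_s(n+2)$ takes finitely many values, and each requirement acts at most once. So every column of $W$ is finite, and $\cH_W$ is properly CPAC learnable by Lemma \ref{lem:blocks} with $Q=\emptyset$. The $u$-th block of a requirement cannot enter $W$ after $E$ has settled on $\{0,\dots,u\}$, so $W\leq_T E$. The coding gives $E\leq_T W$. By Lemma \ref{lem:blocks}, (b) follows.

For (a), let $\phi_e$ compute a proper learner $A$. Let $n\geq\max\{e,1\}$ and $m=f(n+2)$. We show that $m_A(1/(n+2),1/2)>m$, for which we may assume $m\geq1$. Requirement $(e,n,m)$ is active from some stage $s_0$ on. Suppose that it never acts. Then the test samples of all its blocks are unrealizable. As $A$ is total and proper, each of these blocks becomes ready. From $u$ we can therefore compute a stage $s\geq\max\{s_0,u\}$ at which the $u$-th block is ready, and after this stage no number at most $u$ enters $E$. This makes $E$ computable, a contradiction.

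So some ready block $(n,i)$ of the requirement enters $W$. Under the uniform distribution on the entries of $T_{n,i}$, its late hypothesis has risk 0. But with probability 1, the output of $A$ on a sample of length $m$ has risk at least $1/(n+1)>1/(n+2)$.
\end{proof}

For instance, let $E$ be Turing incomplete, and let $f(a)$ be the stage by which $\emptyset'$ has settled on $\{0,\dots,a\}$. Then $E$ computes an ERM, while any bound on the sample complexity of any computable proper learner computes $\emptyset'$. Sterkenburg's theorem makes these two tasks computable together. When they are not computable, their difficulty can be far apart.

\section{Complexity of learnability}\label{sec:compl}

A \emph{computable family} is a sequence $\{\cH_j\}_{j\in\N}$ of classes that are RER uniformly in $j$. Its learnability problem, for a given notion of learnability, is the set of $j$ for which $\cH_j$ is learnable. The sets $B_{\cH_j}$ are uniformly c.e., and finiteness of VC dimension is $\Sigma_2$ \citep[Section 4.2]{Ste22}. For the lower bounds we use the standard fact that finiteness of a c.e.\ set is $\Sigma_2$-complete.

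\subsection{The proper case}

\begin{theorem}\label{thm:sigma4}
For every computable family, the problem of proper CPAC learnability is $\Sigma_4$. There is a computable family of decidable classes of VC dimension 1 for which it is $\Sigma_4$-complete.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:thin}, $\cH_j$ is properly CPAC learnable exactly if it has finite VC dimension and there is an $e$ such that
\begin{itemize}
\item $\phi_e$ is the characteristic function of a subset of $B_{\cH_j}$, and
\item $(\forall n)(\exists t)(\forall S)\ \neg\big[\,|S|=n\ \&\ \|S\|>t\ \&\ S\in B_{\cH_j}\ \&\ \phi_e(S)\!\downarrow\,=0\,\big]$.
\end{itemize}
The first clause is $\Pi_2$. The second is $\Pi_3$, as the bracketed formula is $\Sigma_1$. So the problem is $\Sigma_4$.

Let $Y$ be $\Sigma_4$-complete. There are uniformly c.e.\ sets $V^{j,e,k}$ with
\[
j\in Y\iff(\exists e)(\forall k)\,[V^{j,e,k}\text{ is finite}].
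\]
Uniformly in $j$ we enumerate a set $W$, and we put $\cH_j=\cH_W$. Fix a computable bijection $\sigma\mapsto n(\sigma)$ from the nonempty finite sequences of numbers to the positive integers. For $\sigma=(k_0,\dots,k_p)$ let
\[
v_t(\sigma):=\min_{e\leq p}\big|V_t^{j,e,k_e}\big|.
\]
We run processes $p=0,1,\dots$ in parallel. Process $p$ controls the columns $n(\sigma)$ with $\sigma$ of length $p+1$, and goes through a computable list, without repetitions, of all pairs in these columns. At the $t$-th pair $(n(\sigma),i)$, it waits for $\phi_p$ to halt on this pair. If the output is 0, and it has so far put fewer than $v_t(\sigma)$ pairs of column $n(\sigma)$ into $W$, it puts this pair into $W$. Whatever the output, it then moves to the next pair.

Let $W^{(p)}$ be the set that process $p$ enumerates. If the process waits forever at some pair, $W^{(p)}$ is finite. If not, it reaches a final decision on every pair it controls. In both cases $W^{(p)}$ is computable, though not necessarily uniformly in $p$.

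Suppose $j\in Y$, and let $e$ be such that all $V^{j,e,k}$ are finite. For $\sigma=(k_0,\dots,k_p)$ with $p\geq e$, column $n(\sigma)$ of $W$ has at most $|V^{j,e,k_e}|$ elements. So the computable set $Q=\bigcup_{p<e}W^{(p)}$ satisfies the condition of Lemma \ref{lem:blocks}, and $\cH_j$ is properly CPAC learnable.

Suppose $j\notin Y$, and choose for each $e$ a $k_e$ with $V^{j,e,k_e}$ infinite. Let $Q\subseteq W$ be computable, with characteristic function $\phi_p$. Process $p$ never waits forever, and it enumerates only pairs outside $Q$. Since $Q\subseteq W$, it follows that $Q$ contains no pair controlled by process $p$. Hence $\phi_p$ is 0 on all these pairs. For $\sigma=(k_0,\dots,k_p)$ we have $v_t(\sigma)\to\infty$, so the process enumerates infinitely many pairs of column $n(\sigma)$. This column of $W\setminus Q$ is infinite. As $Q$ was arbitrary, Lemma \ref{lem:blocks} shows that $\cH_j$ is not properly CPAC learnable.
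\end{proof}

\subsection{The improper case}
Without properness the complexity drops by one level. For the lower bound we add restarts to the diagonalization against witnesses of \citet[Theorem 5]{DKRS23}.

\begin{proposition}\label{prop:sigma3}
For every computable family, the problem of improper CPAC learnability is $\Sigma_3$. There is a computable family of classes of VC dimension at most 1 for which it is $\Sigma_3$-complete. The same holds for improper SCPAC learnability.
\end{proposition}
\begin{proof}
Both notions are equivalent to finite effective VC dimension. The statement that $\phi_p$ is a $k$-witness for $\cH_j$ is $\Pi_2$, which gives the upper bound.

Let $Y$ be $\Sigma_3$-complete, and take uniformly c.e.\ sets $V^{j,e}$ such that $j\in Y$ exactly if some $V^{j,e}$ is infinite. Partition $\N$ computably into explicitly given finite sets $X_{q,i}$, where $q$ codes a pair $(p,k)$, $i\in\N$, and $|X_{q,i}|=k+1$. Let $i_q(s)=\sum_{e\leq q}|V^{j,e}_s|$. The class $\cH_j$ contains the zero hypothesis. Further, if for some $s$ we have $i_q(s)=i$ and $\phi_p$ returns a labeling of $X_{q,i}$ on input $X_{q,i}$ within $s$ steps, we add the extension of this labeling by zeros. The hypotheses are pairwise disjoint sets, so $\VC(\cH_j)\leq1$.

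If $j\notin Y$, then each $i_q(s)$ reaches a final value $i$. If $\phi_p$ returns a labeling of this $X_{q,i}$, then $\cH_j$ realizes it. So no $\phi_p$ is a $k$-witness for any $k$.

If $j\in Y$, fix $e$ with $V^{j,e}$ infinite, and fix $n\geq2$ larger than the sizes of all $X_{q,i}$ with $q<e$. Let $X$ have size $n$. If $X$ lies within no single $X_{q,i}$, its all-ones labeling is unrealizable. Otherwise $X\subseteq X_{q,i}$ with $q\geq e$, and we can wait until $i_q(s)>i$. At that point we know whether a hypothesis is ever added for $X_{q,i}$, and which. So we know the at most two labelings of $X$ that $\cH_j$ realizes, and can return another one. This is a computable $(n-1)$-witness.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}

With a computable sample bound, learning separates into two tasks, for every output class. One is to certify that $\cH$ has limited capacity, by means of a witness. This task alone determines the order of the sample complexity. The other is to fit data with the permitted outputs. Proper learning hides the first task, because an ERM supplies the witness. Improper learning hides the second, because memorization solves it.

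Without a computable sample bound, proper learning requires exact ERM up to a thin set of exceptions. Theorem \ref{thm:sigma4} shows that some clause of this complexity is unavoidable. A condition that asks for finite VC dimension and an algorithm with a $\Pi_2$ correctness requirement is $\Sigma_3$. For RER classes, the existence of a computable ERM and of a computable witness are both of this kind. No such condition can characterize proper CPAC learnability, even among decidable classes of VC dimension 1. Nor can a condition that asks for such an algorithm separately for each accuracy, since that would be $\Pi_4$.

We have removed the two restrictions of Sterkenburg's theorem one at a time. Our proofs do not remove both at once: the learner of Theorem \ref{thm:main} needs exact fits on arbitrarily long intervals, while that of Theorem \ref{thm:thin} needs uniform convergence over its outputs.

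\begin{question}
Which condition characterizes CPAC learnability of $\cH$ by an arbitrary class $\cG$, when the sample complexity need not have a computable bound?
\end{question}

\end{document}
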